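# Tight Bounds for High-Dimensional Cardinality Estimation through Grid Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned cardinality estimators are applied to wide tables in the hope that real data has low intrinsic dimension. Known guarantees with polylogarithmic query time, however, are exponential in the number of attributes $d$, and it has been unclear which notion of dimension could replace $d$. We identify such a notion. Every set $\mathcal M\subseteq\mathbb R^d$ has an integer *grid dimension* $k$. We give one deterministic structure that, without knowing $\mathcal M$, maintains exact range counts for $n$ rows from $\mathcal M$ with $O(\log n)$-bit attributes. It uses near-linear space and $\log^{k+o(1)}n$ time per insertion, deletion or query, under arbitrary distribution shift within $\mathcal M$. For every $\mathcal M$, the exponent is optimal among structures that keep linear counters with bounded coefficients. For data generated from a fixed number of latent variables by polynomials or fixed-depth ReLU networks, the costs are also polynomial in $d$. We deduce that these classes are distribution learnable, which addresses an open problem of Zeighami and Shahabi, and we obtain one-pass estimators of sublinear size. Our analysis rests on a new decomposition of range queries and on an extension of the Marcus–Tardos theorem to every codimension.

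## 1 Introduction

Cardinality estimation asks how many rows of a table lie in an axis-parallel box. Learned estimators answer such queries from a model of the data, and they can be accurate on tables with many correlated attributes (Kipf et al., 2019; Yang et al., 2019). The known guarantees are far more pessimistic. A dynamic range tree spends $O(\log^d n)$ time per operation (Bentley, 1980; Willard & Lueker, 1985). A random sample avoids the exponential dependence on $d$, but a query with error $\epsilon$ then scans about $(n/\epsilon)^2$ rows.

Zeighami & Shahabi (2024a) introduced *distribution learnability* to explain when learned methods do better. They showed that a learnable class supports cardinality estimation under insertions. In $d$ dimensions, however, their general learner needs space of order $n^d$, and their structure for arbitrary error needs space $(4d^2n/\epsilon^2)^d$. They suggested that low-dimensional manifolds may remove this blowup. They left open both the formal description of suitable classes and the proof that they are learnable.

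Approximation theory on manifolds does not settle the question. The function to be computed takes a *query* as input, and a query has $2d$ free parameters however thin the data is. In fact, we show that a single infinitely differentiable curve can be as hard as all of $\mathbb R^{d-1}$.

In this paper, we determine the exponent of dynamic cardinality estimation for every possible support of the data. It equals the largest number of attributes on which the support fills arbitrarily fine grids. The structure that attains this exponent never reconstructs the support, never sees latent coordinates, and is never retrained.

### 1.1 Summary of Results

Suppose that all rows come from $\mathcal M\subseteq\mathbb R^d$ and that each attribute is stored in $L$ bits. Let $P$ be the largest number of nonempty parts into which $2dL$ axis-parallel hyperplanes can divide $\mathcal M$. Table 1 lists our upper bounds.

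| Guarantee | Time per operation | Space in words |
|---|---|---|
| Exact | $dP^2$ | $n(d+P)$ |
| Exact, grid dimension $k$ (†) | $\log^k n\,(\log\log n)^{2k}$ | $n(\log n\log\log n)^k$ |
| Distribution learning, $L=O(\log n)$ | $d(P^2+\log n)$ | $d^2P^5\sqrt n$ |
| Error $\epsilon$ on all queries | $d\Lambda^2P^2$ | $\Lambda^2P^3\,n/\epsilon$ |
| Expected error $\epsilon$, correct model given | $(d+\mathcal T)P^2$ | $P^2(d+P)\,n/\epsilon^2$ plus the model |

*Table 1. Summary of upper bounds. Here $\Lambda=2dL+\ln(3/\beta)$ for failure probability $\beta$, and $\mathcal T$ is the cost of a model call. Hidden constants are absolute except in (†), where $\mathcal M$ is fixed and $L=O(\log n)$.*

**Grid Dimension.** For every $\mathcal M$, the number of parts produced by $m$ hyperplanes grows as $\Theta(m^k)$ for an integer $k$, the grid dimension (Theorem 3.2). No regularity is assumed. For common generative models, $k$ is at most the number of latent variables and $P$ has an explicit bound (Lemma 3.3).

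**Exact Answers.** Our main result is that the cost of exact counting is governed by $P$ (Theorem 4.1). For fixed $\mathcal M$ this gives $\log^{k+o(1)}n$ time, and $\Omega(\log^k n)$ is necessary in the counter model (Theorem 4.2). For example, a table of fifty attributes that are unknown polynomials in three latent variables has exponent at most three, where the range tree bound has exponent fifty.

**Learnability and Small Estimators.** The class of all distributions on $\mathcal M$ is distribution learnable, with models of size $\sqrt n\cdot\mathrm{poly}(d,P)$ (Theorem 4.4). For any error $\epsilon$, a one-pass estimator has size linear in $n/\epsilon$ and tolerates some rows outside $\mathcal M$ (Theorem 4.5). A correct model of the distribution reduces $n/\epsilon$ to $n/\epsilon^2$ (Theorem 4.6).

Related work is discussed in Appendix A, the structure is defined in Appendix B, and the theorems are proved in Appendix C.

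## 2 Preliminaries

### 2.1 Problem Setting

**Setup.** Stored rows belong to $\mathcal U=\{0,\dots,2^L-1\}^d$. An *encoding* is a map $\phi:\mathbb R^d\to\mathcal U$ that applies a nondecreasing function to each attribute. Rounding and replacing values by ranks are examples. A table is *over $\mathcal M$* if its rows lie in $\phi(\mathcal M)$ for some encoding $\phi$.

**Operations.** An update $(x,\sigma)$ inserts the row $x$ if $\sigma=1$ and deletes it if $\sigma=-1$. There are $n$ updates in total. A query is a box $q=[u,v]$ with $u,v\in\mathcal U$. Its answer is the total weight $\sigma$ of the updates so far that lie in $q$.

We use a word RAM whose words hold an attribute, a counter or a pointer. The longest common prefix of two words can be found in constant time (Fredman & Willard, 1993).

### 2.2 Cuts and Occupancy

A *cut* on attribute $i$ is a threshold on $x_i$. A finite set of cuts divides space into boxes, called its *cells*. The *occupancy* $\Phi_X(m)$ of a set $X$ is the largest number of cells that meet $X$, over all sets of at most $m$ cuts. This is the dual shatter function of axis-parallel halfspaces on $X$.

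Occupancy cannot increase when we pass to a subset. It also cannot increase under an encoding, because the preimage of a cut is a cut or separates nothing.

## 3 Analysis through Grid Dimension

We separate two questions: how occupancy grows, and how an algorithm can exploit low occupancy.

### 3.1 The Growth of Occupancy

**Definition 3.1.** A nonempty set $\mathcal M$ *$r$-fills* a set $S$ of attributes if one can place $r-1$ cuts on each attribute of $S$ so that all $r^{|S|}$ cells meet $\mathcal M$. The *grid dimension* of $\mathcal M$ is the largest size of a set $S$ that is $r$-filled for every $r$.

**Theorem 3.2.** *If $\mathcal M\subseteq\mathbb R^d$ has grid dimension $k$, then $\Phi_{\mathcal M}(m)=\Theta(m^k)$, with constants depending on $\mathcal M$.*

Thus no set, not even a fractal, has occupancy of order $m^{3/2}$ or $m^2\log m$. The case $d=2$, $k=1$ is the theorem of Marcus & Tardos (2004), and the case $k=d-1$ is due to Klazar & Marcus (2007). The constant in Theorem 3.2 can be very large, so we also record explicit bounds for specific classes.

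**Lemma 3.3.** *Let $m\ge k\ge1$ and $\mathcal M\subseteq G(\mathbb R^k)$ for a map $G:\mathbb R^k\to\mathbb R^d$.*

1. *If $G$ is polynomial of degree at most $\Delta\ge1$, then $\Phi_{\mathcal M}(m)\le(4e\Delta m/k)^k$.*
2. *If $G$ is a ReLU network with $h$ hidden layers of width at most $W$, then $\Phi_{\mathcal M}(m)\le(W+1)^{kh}(m+1)^k$.*

These bounds also cover supports that change over time. Occupancy is subadditive, so switching among $J$ generators multiplies the bound by $J$. If the coefficients of a polynomial generator drift polynomially, time acts as one more latent variable.

Smoothness alone gives no such bound.

**Proposition 3.4.** *There is a $C^\infty$ map $G:[0,1]\to\mathbb R^{d-1}$ whose graph has grid dimension at least $d-1$.*

### 3.2 Exploiting Low Occupancy

A range tree splits a query into dyadic boxes using $2dL$ cuts, so at most $P$ of these boxes contain data. The difficulty lies in maintaining their counts. Each row belongs to $(L+1)^d$ dyadic boxes, and merging boxes with equal contents does not suffice. On $\{0,e_1,\dots,e_d\}$, where $\Phi(m)\le m+1$, the dyadic boxes containing $0$ hold $2^d$ different subsets.

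We therefore split twice. Each nonempty box of the query is divided again by the cuts that lead to its *oldest row*. This gives at most $P^2$ pieces. A symmetry of binary prefixes then shows that, over all possible queries, each row lies in at most $P$ distinct pieces. The counts of all pieces can therefore be kept up to date.

## 4 Results

### 4.1 Exact Answers

**Theorem 4.1.** *Let $D\subseteq\mathcal U$ contain all rows that occur in the updates. Put $P=\Phi_D(2dL)$ and $P'=\Phi_D(2d\lceil\log_2(2L+1)\rceil)$. There are deterministic structures, given no information about $D$, that answer every query exactly with:*

1. *worst-case time $O(dP^2)$ per update or query, and space $O(n(d+P))$;*
2. *worst-case time $O(dPP'^2)$ per update or query, and space $O(dnPP')$.*

The updates may be adversarial, so no measure of distribution shift appears in these bounds.

For the lower bound we use the oblivious model of Fredman (1982) and Larsen (2014). Fix a set of rows whose multiplicities form a vector $y$. A *counter scheme* stores $Vy$ and answers the queries by $RVy$, where $R$ and $V$ are fixed matrices with entries in $[-1,1]$. Its update cost $t_u$ is the largest number of nonzeros in a column of $V$. Its query cost $t_q$ is the largest number of nonzeros in a row of $R$. Space and all other computation are free. Once the rows have been inserted, range trees and both structures of Theorem 4.1 are counter schemes.

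**Theorem 4.2.**

1. *If $\mathcal M$ has grid dimension $k\ge1$, there are tables over $\mathcal M$ with at most $n$ rows and $L=O(\log n)$ on which every counter scheme has $\max\{t_u,t_q\}=\Omega(\log^k n)$.*
2. *For all $k,s,L\ge1$ and $d=ks$, there is a table $D$ with $\Phi_D(m)\le(1+m/k)^k$ on which every counter scheme has $\max\{t_u,t_q\}\ge(L\sqrt s/5)^k$. For $L\ge75$, this is at least $\sqrt{\Phi_D(2dL)}$.*

Part 2 shows that polynomial dependence on $P$, and a factor $d^{\Omega(k)}$ for fixed $k$, are unavoidable in this model. Part 1 combines with Theorems 3.2 and 4.1 to give our characterization.

**Corollary 4.3.** *Fix any $\mathcal M\subseteq\mathbb R^d$ of grid dimension $k$, and let $L=O(\log n)$. Exact dynamic cardinality estimation over $\mathcal M$ takes $O(\log^k n\,(\log\log n)^{2k})$ time per operation and $O(n(\log n\log\log n)^k)$ space. Among counter schemes, the exponent $k$ cannot be reduced.*

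For attributes of unbounded precision, rank encoding and the logarithmic method (Bentley & Saxe, 1980) give amortized time $\log^{k+1+o(1)}n$ when $k\ge1$.

### 4.2 Distribution Learnability

Let the rows be drawn independently from $\chi_1,\dots,\chi_n\in\mathfrak X$, and put $c_\chi(q)=\sum_t\chi_t(q)$. Following Zeighami & Shahabi (2024a), the class $\mathfrak X$ is *distribution learnable* if an algorithm turns these rows into a model $\hat c$ with

$$\Pr\big[\|\hat c-c_\chi\|_\infty\ge\epsilon\big]\le\varkappa_1e^{-\varkappa_2(\epsilon/\sqrt n-1)^2}\qquad\text{for all }\epsilon\ge\sqrt n .$$

The parameters $\mathcal T_n$, $\mathcal S_n$ and $\mathcal B_n$ are the evaluation time, the model size and the training time per row. In this subsection, rows and queries are real-valued, and a real number can be stored or compared at unit cost.

**Theorem 4.4.** *Let $P=\Phi_{\mathcal M}(2d\lceil\log_2(2n+1)\rceil)$. The class of all distributions on $\mathcal M$ is distribution learnable with $\varkappa_1=e^{O(d)}$, $\varkappa_2=1$,*

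$$\mathcal T_n,\ \mathcal B_n=O\big(d(P^2+\log n)\big)\qquad\text{and}\qquad \mathcal S_n=O\big(d^2P^5\sqrt n\big).$$

For polynomial generators, the times are $(\Delta d\log n)^{O(k)}$, and the size is $\sqrt n$ times a factor of the same form. No density or Lipschitz condition is needed.

The original definition treats $\varkappa_1$ as a universal constant, whereas ours depends on $d$ and corresponds to uniform error $O(\sqrt{dn})$. This dependence is necessary. Boxes cut out every subset of $\{e_1,\dots,e_d\}$, so the task includes learning a distribution on $d$ points in total variation.

### 4.3 Arbitrary Accuracy in Small Space

Real tables may satisfy a structural assumption only approximately. Call a sequence of updates *$(P,z)$-concentrated* if, for every set of at most $2dL$ cuts, some $P$ cells contain all but at most $z$ of the updates.

**Theorem 4.5.** *Fix a $(P,z)$-concentrated sequence. Let $0<\epsilon\le n$ with $\epsilon\ge4Pz$, let $0<\beta<1$, and put $\Lambda=2dL+\ln(3/\beta)$. There is a one-pass estimator, given $P$, $\epsilon$ and $\beta$, for which the following holds with probability at least $1-\beta$. All queries at all times have error at most $\epsilon$, each operation takes $O(d\Lambda^2P^2)$ time, and the space is $O(\Lambda^2P^3n/\epsilon)$.*

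The estimator never rereads the table. Shift within $\mathcal M$ is free, since then $z=0$ for $P=\Phi_{\mathcal M}(2dL)$. If the rows are independent and each $\chi_t$ is within total variation $\delta$ of some distribution on $\mathcal M$, we may take $z=2\delta n+\ln(1/\beta)$, except with probability $\beta$. A noisy copy of a point of $\mathcal M$ counts toward $z$ only if the noise carries it across one of the cuts.

Our last result measures what a model of the distribution adds.

**Theorem 4.6.** *Let rows $x_t\sim\chi_t$ be inserted independently, with every $\chi_t$ supported on $X\subseteq\mathcal U$, and put $P=\Phi_X(2dL)$. Suppose we are given a distribution $\chi$ whose box probabilities can be evaluated in time $\mathcal T$, and that*

$$|\chi_t(F)-\chi(F)|\le\gamma\,\chi_t(F)+\delta\qquad\text{for all }t\text{ and all }F\subseteq\mathcal U.$$

*For every $\epsilon>0$, there is a one-pass estimator with expected error at most $2\epsilon+\delta n$ on each fixed query at each fixed time. Operations take $O((d+\mathcal T)P^2)$ time. Apart from the model, the expected space is*

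$$O\Big(d+P^2(d+P)\Big(\frac n{\epsilon^2}+\frac{\gamma n}{\epsilon}\Big)\Big).$$

Zeighami & Shahabi (2024a) obtained the rate $n/\epsilon^2$ in one dimension from models of conditional distributions. Theorem 4.6 shows that one accurate global model gives this rate in every dimension, with an overhead controlled by occupancy.

## 5 Conclusion and Future Work

The exponent of dynamic cardinality estimation is determined by one integer attached to the support of the data, and a single structure attains it for every support. Three questions remain. Our lower bounds concern counter schemes, and matching cell-probe bounds for general $k$ are a separate problem. The powers of $P$ in our approximate estimators are probably not optimal. Finally, it would be useful to measure how concentrated real tables are.

## Appendix A: Related Work

Besides Zeighami & Shahabi (2024a), theoretical work on learned cardinality estimation has studied sample complexity (Hu et al., 2022) and necessary model size (Zeighami & Shahabi, 2024b). Wei & Yi (2018) study the space needed for approximate counting on unrestricted data, and Chan (2017) gives sublinear query time for unrestricted data in logarithmic dimension.

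Several earlier results exploit low-dimensional structure. Faloutsos & Kamel (1994) analyze R-trees through fractal dimension. A dual shatter function of order $m^k$ leads to query cost about $n^{1-1/k}$ (Chazelle & Welzl, 1989), as does semialgebraic range searching in known latent coordinates (Agarwal et al., 2013). For an affine subspace, signed cone decompositions (Lawrence, 1991) reduce a query to queries on $k$ attributes. Kozma & Opler (2025) give a compact static structure with $O(\log\log n)$ counting time for pattern-avoiding permutations, which is the case $d=2$, $k=1$. We know of no earlier near-linear-space bound whose polylogarithmic exponent depends only on the growth of occupancy.

We borrow several ideas. The proof of Theorem 3.2 uses the block contraction of Marcus & Tardos (2004) and Klazar & Marcus (2007), combined with an induction on $k$ at fixed $d$. Our lists resemble prefix routing tables (Plaxton et al., 1997), and the pairing in Lemma B.1 resembles a well-separated pair decomposition (Callahan & Kosaraju, 1995). Counting from a sampled update onward is the sample-and-hold method (Gibbons & Matias, 1998; Estan & Varghese, 2002). Theorem 4.2 follows Larsen (2014) and the trace norm argument of Matoušek et al. (2020). Its grid case $s=1$ is known from that work.

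## Appendix B: The Structure and Its Operations

### B.1 Dyadic Boxes

For $x,y\in\mathcal U$, let $\lambda(x,y)\in\{0,\dots,L\}^d$ list the lengths of the longest common prefixes of $x_i$ and $y_i$. Vectors are compared coordinatewise. Define

$$B(x,\ell)=\{y:\lambda(x,y)\ge\ell\},\qquad C(x,\ell)=\{y:\lambda(x,y)=\ell\}.$$

The sets $B(x,\ell)$ are the *dyadic boxes*.

Let $H(x)$ consist of the $dL$ cuts that halve, for each $i$, the dyadic intervals of length at least two containing $x_i$. Its cells are the sets $C(x,\ell)$. For a set $Z$ of one or two points, put $H(Z)=\bigcup_{x\in Z}H(x)$. The cells of $H(Z)$ are dyadic boxes. Each cell of $H(\{u,v\})$ lies inside $[u,v]$ or is disjoint from it, because the cuts isolate every $u_i$ and $v_i$.

Write $\ell^+$ for the vector with $\ell_i^+=\min\{\ell_i+1,L\}$.

**Lemma B.1.** *If $x\in C(a,\ell)$, then $C(x,\ell)=B(a,\ell^+)$.*

*Proof.* Consider attribute $i$. If $\ell_i=L$, both sides require $y_i=x_i=a_i$. Otherwise, the left side requires $y_i$ to begin with the first $\ell_i$ bits of $x_i$, followed by the complement of its next bit. These are exactly the first $\ell_i+1$ bits of $a_i$. ∎

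### B.2 Construction

Each update may be declared an *anchor* when it arrives. An anchor stores its row and its arrival time. Our theorems differ mainly in how anchors are chosen. A box is *occupied* if it contains an anchor.

An anchor $a$ *owns* the cell $C(a,\ell)$ if it is the oldest anchor in $B(a,\ell^+)$. Later arrivals do not change ownership. Each anchor has a list $T_a$ that satisfies the following.

**Invariant.** *$T_a$ has exactly one entry for each cell that $a$ owns and that contains an anchor no older than $a$. The entry stores the oldest such anchor $b$, and the total weight of the updates in the cell from $b$ onward, including $b$.*

**Lemma B.2.** *Let $a$ be the oldest anchor in a dyadic box $B$. Then $B$ is a union of cells of $H(a)$. The entries of $T_a$ with $b\in B$ correspond bijectively to the occupied ones, and each stores the oldest anchor of its cell.*

*Proof.* Write $B=B(a,\ell)$. It is the disjoint union of the cells $C(a,\mu)$ with $\mu\ge\ell$. For each such $\mu$ we have $B(a,\mu^+)\subseteq B$, so $a$ owns $C(a,\mu)$. No anchor in $B$ is older than $a$, and the invariant gives the claim. ∎

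### B.3 Operations

The primitive $\mathrm{Scan}(a,B)$ considers the entries of $T_a$ with $b\in B$. It returns their total weight, their oldest $b$, and the coordinatewise minimum of their vectors $\lambda(a,b)$.

Both operations use the following recursion. The first call has $B=\mathcal U$ and the oldest anchor overall. If there are no anchors, nothing is output.

> **Algorithm 1.** $\mathrm{Locate}(Z,B,a)$, where $a$ is the oldest anchor in the dyadic box $B$.
>
> 1. Let $w$ and $\ell$ be the weight and minimum vector from $\mathrm{Scan}(a,B)$. Replace $B$ by $B(a,\ell)$.
> 2. Look for an attribute $i$ such that $\ell_i<L$ and the $i$-th side of $B$ contains $x_i$ for some $x\in Z$. If there is none, output $(a,w)$ and return.
> 3. Halve $B$ along $i$ into $B'\ni a$ and $B''$. Let $b$ be the oldest anchor from $\mathrm{Scan}(a,B'')$.
> 4. Call $\mathrm{Locate}(Z,B',a)$ and $\mathrm{Locate}(Z,B'',b)$.

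**Lemma B.3.** *Locate outputs exactly one pair $(a,w)$ for each occupied cell $E$ of $H(Z)$. Here $a$ is the oldest anchor in $E$, and $w$ is the total weight of the entries of $T_a$ with $b\in E$. The number of calls is at most twice the number of outputs.*

*Proof.* By Lemma B.2, $\ell$ is the minimum of $\lambda(a,\cdot)$ over all anchors in $B$. Step 1 therefore shrinks $B$ without losing an anchor. In step 3, an anchor attaining the minimum in coordinate $i$ lies in $B''$, so both halves are occupied. The box $B''$ is a union of cells of $H(a)$, so Lemma B.2 also shows that $b$ is its oldest anchor. Hence the recursive calls are valid. They form a full binary tree whose leaves partition the anchors.

A cut of $H(x)$ can split a dyadic interval on attribute $i$ only if that interval has length at least two and contains $x_i$. So each leaf box lies in one cell of $H(Z)$. Every cut made in step 3 belongs to $H(Z)$, so different leaves lie in different cells. Thus each leaf box contains exactly the anchors of its cell. ∎

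**Query.** To answer $q=[u,v]$, run Locate with $Z=\{u,v\}$. Return the sum of $w$ over the outputs with $a\in q$.

**Update.** To process $(x,\sigma)$, first run Locate with $Z=\{x\}$. Then, for each output anchor $a$, look in $T_a$ for the entry whose cell contains $x$.

- If the entry exists, add $\sigma$ to its weight.
- If it does not exist and the update is an anchor, create it with this anchor and weight $\sigma$.

Finally, if the update is an anchor and no output anchor has row $x$, start its list with one entry. This entry is for the cell $\{x\}$ and stores the new anchor with weight $\sigma$.

**Lemma B.4.** *Updates preserve the invariant.*

*Proof.* For an earlier anchor $a$, the only cell of $H(a)$ that contains $x$ is $C(a,\ell)$ with $\ell=\lambda(a,x)$. By Lemma B.1, $a$ owns this cell if and only if $a$ is the oldest anchor in $C(x,\ell)$. By Lemma B.3, these are exactly the anchors that Locate outputs. Their entries are changed as the invariant requires.

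A new anchor can need an entry only for the cell $\{x\}$, since all other anchors are older. It owns that cell exactly when no earlier anchor has row $x$. If such an earlier anchor exists, Locate outputs one. ∎

### B.4 Pieces and Costs

Let $P_*$ be the largest number of occupied cells of $H(Z)$ over all $Z$ with $|Z|\le2$. For each occupied cell $E\subseteq q$ of $H(\{u,v\})$, let $a_E$ be its oldest anchor. The occupied cells of $H(a_E)$ inside $E$, over all such $E$, are the *pieces* of $q$.

**Lemma B.5.**

1. *There are at most $P_*^2$ pieces. They are disjoint dyadic boxes inside $q$ and contain every anchor in $q$. Each piece becomes one when its first anchor arrives, and it remains one.*
2. *The returned answer is the sum, over the pieces, of the weight received by the piece from its first anchor onward.*
3. *An update changes or creates at most $P_*$ entries. Each operation makes $O(P_*)$ scans and entry accesses and takes $O(dP_*^2)$ time. The space is $O(d+P_*)$ per anchor.*

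*Proof.* Parts 1 and 2 follow from Lemmas B.2 and B.3, since $a_E$ never changes once it exists. For part 3, an update touches at most one entry per occupied cell of $H(x)$, and Locate makes at most $2P_*$ calls. A list has at most $P_*$ entries. Each entry is a pointer and a weight, and it can be examined in $O(d)$ time. ∎

## Appendix C: Proofs

### C.1 Proof of Theorem 3.2

**Lower Bound.** For $k\ge1$, place $\lfloor m/k\rfloor$ suitable cuts on each attribute of a filled $k$-set. This gives $\Phi_{\mathcal M}(m)\ge(m/k)^k$. For $k=0$, we have $\Phi_{\mathcal M}(m)\ge1$.

**Reduction.** An $r$-filled set is also $(r-1)$-filled, and there are finitely many sets of attributes. So for some $r\ge2$, no set of $k+1$ attributes is $r$-filled by $\mathcal M$. Given $m$ cuts, number the slabs of each attribute in order. The cells meeting $\mathcal M$ then form a set $X\subseteq[m+1]^d$ that $r$-fills no $k+1$ attributes either. It suffices to prove the following.

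**Claim.** *For fixed $d$ and $r\ge2$, and each $0\le k\le d$, there is $c_k\ge1$ such that, for all $m$, every $X\subseteq[m]^d$ that $r$-fills no set of $k+1$ attributes has $|X|\le c_km^k$.*

We use induction on $k$. If $k=0$, each attribute takes fewer than $r$ values, so $c_0=r^d$ works.

Let $k\ge1$ and $t=\lceil2c_{k-1}\rceil$. Let $f(m)$ be the largest size of a set as in the claim. Take such a set $X\subseteq[tm]^d$ and divide the grid into blocks of side $t$. The nonempty blocks form a subset of $[m]^d$ that satisfies the same hypothesis, so there are at most $f(m)$ of them.

**Thin Blocks.** Call a nonempty block *thin* if its points $r$-fill no set of $k$ attributes. By induction, it has at most $c_{k-1}t^{k-1}\le t^k/2$ points.

**Other Blocks.** Give every other nonempty block a *type*. The type consists of a $k$-set $S$ that its points $r$-fill, the block's coordinates in $S$, and the positions of the witnessing cuts. These cuts pass through the block, so there are at most $2^dm^k2^{tk}$ types.

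Suppose that more than $(r-1)^{d-k}$ blocks share a type. They agree on $S$, so some attribute $i\notin S$ takes at least $r$ different block coordinates among them. Separate $r$ such blocks by $r-1$ cuts on $i$. Each of these blocks has a point in all $r^k$ cells of the common cuts on $S$. Hence $X$ $r$-fills $S\cup\{i\}$, a contradiction.

**Recurrence.** Each block has at most $t^d$ points. Therefore

$$f(tm)\le\tfrac12t^kf(m)+Km^k,\qquad K=2^{d+tk}r^dt^d.$$

Since $f(1)=1$, induction on $j$ gives $f(t^j)\le2Kt^{jk}$. As $f$ is nondecreasing, $f(m)\le2Kt^km^k$ for all $m$. ∎

### C.2 Proofs of Lemma 3.3 and Proposition 3.4

**Polynomials.** Choose a point of $\mathcal M$ in every cell that meets $\mathcal M$. Move the cuts slightly so that none passes through a chosen point and no chosen point changes sides. The chosen points now give distinct strict sign patterns of at most $m$ polynomials of the form $G_i-\theta$. By Warren (1968), $m\ge k$ polynomials of degree at most $\Delta$ in $k$ variables have at most $(4e\Delta m/k)^k$ strict sign patterns.

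**Networks.** Any $j$ affine inequalities have at most $\sum_{i\le k}\binom ji\le(j+1)^k$ truth patterns on $\mathbb R^k$. Once the activations of the earlier layers are fixed, the inputs to the next layer are affine in the latent variables. So there are at most $(W+1)^{kh}$ activation patterns. On each of them $G$ is affine, and the cuts give at most $(m+1)^k$ further patterns. ∎

**A Smooth Curve.** For $r\ge1$, choose a smooth map $G_r$, supported inside $(2^{-r},2^{1-r})$, that visits every point of $[r]^{d-1}$. Put $G=\sum_r2^{-r}G_r/\|G_r\|_{C^r}$. The series converges in every $C^j$ norm. The supports are disjoint, so the image of $G$ contains a scaled copy of $[r]^{d-1}$ for every $r$. ∎

### C.3 Proof of Theorem 4.1

**Part 1.** Make every update an anchor. Then $P_*\le P$. By Lemma B.5, the pieces contain all updates in $q$ and omit none of their weight. So the answer is exact, with the stated costs. The algorithm only adds weights, so it works over any commutative monoid.

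**Part 2.** We speed up the scans by storing each list in a structure from part 1. For an anchor $a$, define $\psi_a:\mathcal U\to\{0,\dots,2L\}^d$ by

$$\psi_a(y)_i=\begin{cases}\lambda_i(a,y)&\text{if }y_i\le a_i,\\ 2L-\lambda_i(a,y)&\text{if }y_i>a_i.\end{cases}$$

This map is nondecreasing in each attribute and is computable in $O(d)$ time. Its fibers are the cells of $H(a)$. It is an encoding with $\lceil\log_2(2L+1)\rceil$ bits, so a structure from part 1 on $\psi_a(D)$ has $P_*\le P'$.

The weights in this secondary structure are triples of a number, an anchor and a vector. They are combined by sum, oldest anchor and coordinatewise minimum, with neutral elements adjoined. The list operations become the following.

- Creating an entry is an update at $\psi_a(b)$ with weight $(\sigma,b,\lambda(a,b))$.
- Increasing an entry is an update at the same point, with $\sigma$ in the first component and neutral elements in the others.
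- Testing whether an entry exists is a query for one point.
- $\mathrm{Scan}(a,[u',v'])$ is the query $[\psi_a(u'),\psi_a(v')]$. This is correct because every box that Locate scans is a union of cells of $H(a)$.

A triple takes $O(d)$ words. Each secondary operation therefore takes $O(dP'^2)$ time, and each secondary update adds $O(dP')$ words. A primary operation makes $O(P)$ secondary operations, which gives the stated bounds. ∎

### C.4 Proof of Theorem 4.2

**Construction.** Let $Y=\{je_i:i\in[s],\,j\in[N]\}\subset\mathbb R^s$ and $D=Y^k$. Every cut that splits $Y$ has only points of one axis above it, so $\Phi_Y(m)\le m+1$. If $m_j$ cuts fall on the $j$-th factor, at most $\prod_j(m_j+1)\le(1+m/k)^k$ cells meet $D$.

Let $Q$ be the incidence matrix of the queries $[0,v]$, for $v\in\{0,\dots,N\}^{ks}$, against the points of $D$. It has $M=(N+1)^{ks}$ rows and $(sN)^k$ columns.

**Upper Bound on the Trace Norm.** A counter scheme gives a factorization $Q=RV$. Hence

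$$\|Q\|_*\le\|R\|_F\|V\|_F\le\sqrt{Mt_q\,(sN)^kt_u}.\tag{1}$$

**Lower Bound on the Trace Norm.** We have $Q^\top Q/M=\Gamma^{\otimes k}$. Here $\Gamma$ is the second moment matrix of the indicators $\mathbf 1[j\le v_i]$, for $v$ uniform on $\{0,\dots,N\}^s$. It dominates their covariance matrix in the semidefinite order. The covariance matrix is block diagonal, with $s$ blocks equal to the symmetric matrix

$$\Sigma_{jl}=\frac{j(N+1-l)}{(N+1)^2}\qquad(j\le l).$$

The matrix $(N+1)\Sigma$ is the inverse of the tridiagonal matrix with $2$ on the diagonal and $-1$ beside it. That matrix has eigenvalues $4\sin^2\frac{\pi j}{2N+2}\le\frac{\pi^2j^2}{(N+1)^2}$ for $j\in[N]$. Thus

$$\operatorname{tr}\sqrt\Gamma\ge s\operatorname{tr}\sqrt\Sigma\ge\frac{s\sqrt{N+1}}{\pi}\sum_{j=1}^N\frac1j\ge\frac{s\sqrt N\ln(N+1)}{\pi}.$$

Since $\|Q\|_*=\sqrt M(\operatorname{tr}\sqrt\Gamma)^k$, inequality (1) gives

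$$\sqrt{t_ut_q}\ge\big(\sqrt s\,\ln(N+1)/\pi\big)^k.\tag{2}$$

**Part 2.** Take $N=2^L-1$ and use $(\ln2)/\pi>1/5$. For $L\ge75$, we have $\Phi_D(2dL)\le(3sL)^k\le(sL^2/25)^k$.

**Part 1.** Take $N=\lfloor n^{1/k}\rfloor$ and a $k$-set that $\mathcal M$ $N$-fills. Choose a point of $\mathcal M$ in each of the $N^k$ cells, and encode the chosen points by ranks. Boxes bounded by the witnessing cuts realize every nonzero row of $Q$ for $s=1$. Now (2) gives $\max\{t_u,t_q\}=\Omega(\log^kn)$. ∎

### C.5 Proof of Theorem 4.4

Say that the anchors have *delay $g$* if every dyadic box receives at most $g$ updates before its first anchor, or at most $g$ in total if it never receives one.

**Lemma C.1.** *If the updates are $(P,z)$-concentrated and the anchors have delay $g$, then every answer has error at most $z+P(z+Pg)$.*

*Proof.* By Lemma B.5, the answer is the weight of a subset of the updates in $q$. We count the omitted ones. All but $z$ updates lie in some $P$ cells of $H(\{u,v\})$. Let $E\subseteq q$ be one of these cells.

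If $E$ is unoccupied, it has received at most $g$ updates. Otherwise, all but $z$ of its updates lie in at most $P$ cells of $H(a_E)$ inside $E$. Each of these cells is either unoccupied or a piece, and in both cases at most $g$ of its updates are omitted. ∎

**Encoding.** Sort each attribute and keep every $\lceil\sqrt n/d\rceil$-th value as a pivot. Encode a real number by the pivot, or the open gap determined by the pivots, that contains it. There are at most $2n+1$ codes per attribute and at most $d^2\sqrt n$ pivots in total.

Each gap holds fewer than $\sqrt n/d$ rows. Encoding a query keeps all of its rows, and adds only rows in the at most $2d$ gaps that contain its bounds. The count therefore changes by at most $2\sqrt n$.

**Choosing Anchors.** Build the exact structure on the encoded rows, all with weight $1$. Put $g=\sqrt n/P^3$, and mark the anchor $b$ of every entry whose final weight exceeds $g$. Each row contributes to at most $P$ entries, so at most $nP/g=P^4\sqrt n$ rows are marked.

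Consider a nonempty dyadic box. By Lemma B.2, its rows are divided among at most $P$ entries of its oldest row, and each entry stores the oldest row of its cell. A row that precedes all marked rows of the box thus belongs to an entry with an unmarked anchor. Such an entry has weight at most $g$. So the marked rows have delay $Pg$.

**The Model.** Insert the rows again in the same order into an empty structure, with only the marked rows as anchors. The model $\hat c$ consists of this structure and the pivots. Its size is $O(d^2\sqrt n+P^4\sqrt n(d+P))$. Evaluation, and training per row, take $O(d\log n+dP^2)$ time.

**Accuracy.** Let $c_D$ be the cardinality function of the sample. Lemma C.1 with $z=0$ gives $\|\hat c-c_D\|_\infty\le2\sqrt n+P^3g=3\sqrt n$.

Boxes have VC dimension $2d$. For independent rows, symmetrization and the chaining bound for VC classes give $\mathbb E\|c_D-c_\chi\|_\infty\le c\sqrt{dn}$ for an absolute constant $c$. By the bounded differences inequality, this norm exceeds its mean by $s\sqrt n$ with probability at most $e^{-2s^2}$ (see Boucheron et al., 2013).

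Put $y=\epsilon/\sqrt n\ge1$ and $y_0=3+c\sqrt d$. Since $y^2\le2(y-y_0)_+^2+2y_0^2$,

$$\Pr[\|\hat c-c_\chi\|_\infty\ge\epsilon]\le e^{-2(y-y_0)_+^2}\le e^{2y_0^2}e^{-(y-1)^2}.\qquad∎$$

### C.6 Proof of Theorem 4.5

**Construction.** Put $g=\epsilon/(2P^2)$. Make each update an anchor independently with probability $p=\min\{1,\Lambda/g\}$.

A binomial variable $Y$ with mean $\mu$ satisfies $\Pr[Y\ge2\mu+\Lambda]\le e^{-\Lambda}$, because $\mathbb Ee^Y\le e^{(e-1)\mu}$. Also, $2^{2dL}e^{-\Lambda}\le\beta/3$. Each of the following events therefore fails with probability at most $\beta/3$.

1. *The anchors have delay $g$.* There are at most $2^{2dL}$ dyadic boxes, and each fails with probability at most $(1-p)^g\le e^{-\Lambda}$.
2. *For every pair $u,v$, at most $2pz+\Lambda$ of the exceptional updates for $H(\{u,v\})$ are anchors.* Here we fix in advance, for each of the $2^{2dL}$ pairs, the at most $z$ updates outside its $P$ cells.
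3. *There are at most $2pn+\Lambda$ anchors.*

Assume that all three hold.

**Accuracy.** By Lemma C.1, the error is at most $2Pz+P^2g\le\epsilon$.

**Time and Space.** Since $pz\le\Lambda P/2$, event 2 gives $P_*\le3\Lambda P$. Event 3 gives $O(\Lambda P^2n/\epsilon)$ anchors. The bounds now follow from Lemma B.5 and $d\le\Lambda$. ∎

### C.7 Proof of Theorem 4.6

**Construction.** Make each insertion an anchor independently with probability $p=\min\{1,P^2\max\{\epsilon^{-2},\gamma/\epsilon\}\}$. If $p=1$, return the exact answer. Otherwise, after $t$ insertions, return

$$\hat c=t\chi(q)+\sum_C\big(w_C-1-(t-\tau_C)\chi(C)\big).$$

The sum is over the pieces $C$ of $q$. Here $w_C$ is the stored weight of $C$, and $\tau_C$ is the arrival time of its first anchor.

**Time and Space.** We have $P_*\le P$, so a query makes at most $P^2+1$ model calls. The expected number of anchors is $pn$. Lemma B.5 gives the stated bounds.

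**Accuracy.** Let $F_s$ be the part of $q$ that no piece covers just before insertion $s$. It is determined by the first $s-1$ insertions and their coin flips. The term of $C$ in $\hat c$ equals $\sum_{\tau_C<s\le t}(\mathbf 1[x_s\in C]-\chi(C))$. The pieces are disjoint, so the true count minus $\hat c$ equals

$$\sum_{s\le t}\big(\mathbf 1[x_s\in F_s]-\chi_s(F_s)\big)+\sum_{s\le t}\big(\chi_s(F_s)-\chi(F_s)\big).\tag{3}$$

An anchor that lands in $F_s$ creates a new piece, and there are at most $P^2$ pieces. Hence

$$p\,\mathbb E\sum_{s\le t}\chi_s(F_s)\le P^2.$$

The first sum in (3) is a martingale with variance at most $\mathbb E\sum_s\chi_s(F_s)\le P^2/p\le\epsilon^2$. Its expected absolute value is thus at most $\epsilon$. The second sum has expected absolute value at most $\gamma P^2/p+\delta n\le\epsilon+\delta n$. The expected error is therefore at most $2\epsilon+\delta n$. ∎
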